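# Minimax Hölder Regression for Every Design and Every Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of Hölder regression for every design and every test distribution, at every smoothness $\beta>0$ and in every dimension $d$. Existing lower bounds for this problem mostly concern the worst member of a family of designs, or assume $\beta\le1$. We show that, up to a factor depending only on $(\beta,d)$, the minimax integrated risk is the integral of the pointwise minimax risks. Hence one linear smoother, whose weights minimize worst-case squared bias plus variance, is minimax up to that factor for all fixed designs and all test distributions. At any fixed noise level, the same formula gives the minimax risk under covariate shift for each pair of source and target distributions. The smoother attains this risk without knowing the pair if $\beta\le1$ or $\beta>(d-1)/2$. If $1<\beta<(d-1)/2$, every estimator that does not know the source loses a polynomial factor on some pair.

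## 1 Introduction

Data are seldom collected where predictions are needed. A clinical model is trained on the patients who enrolled and is applied to those who did not. A pollution map of a whole city is drawn from sensors that line its roads. In both cases one wants to know how much the design reveals about the regression function on the test population, and which estimator extracts that information.

The classical answer is Stone's rate $n^{-2\beta/(2\beta+d)}$ [Sto82], which needs a design density bounded below on the test region. The covariate shift literature relaxes this condition by comparing the masses that a source $P$ and a target $Q$ give to small balls [KM21, PMW22]. That theory has two limitations. Its lower bounds concern the worst pair in a family, and [PMW22] leave open the optimal risk for a given pair. It also assumes $\beta\le1$. Beyond Lipschitz functions the shape of the design matters as well as its mass: sensors on a road reveal the slope along the road but not across it.

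For a single test point and a fixed design, the problem was solved long ago. One takes the weighted sum of responses with the least worst-case squared bias plus variance, and no estimator does better by more than a constant factor [SY78, Don94]. The missing ingredient is a lower bound at many test points at once. Each point has its own hardest function. For $\beta>1$ these functions can overlap at many scales, so their sum need not stay in the smoothness class. We show that a bounded number of functions at each location always suffices.

**Our Contributions**

- **(C1)** For every fixed design and all noise levels, we construct one prior that is least favorable, up to a constant, at every point of $\mathbb R^d$. This determines the minimax risk for every test distribution and shows that a linear smoother attains it, with no logarithmic loss (Theorems 1 and 2).
- **(C2)** We determine the minimax risk under covariate shift for every pair $(P,Q)$, every sample size and every $\beta$ (Theorem 3). No densities, moments or overlap are assumed.
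- **(C3)** We find when this risk is attainable without knowing $P$ (Theorems 4 and 5). The only case left undecided is the boundary $\beta=(d-1)/2>1$.

**Related Work**

Design-specific guarantees have been obtained in two ways. The first uses the mass of small balls. Besides [KM21, PMW22], it covers degenerate designs on the line [Gai05], univariate Lipschitz least squares [SZ24], unbounded designs [KKW09] and nearest neighbors in metric spaces [GPWW26]. Section 2.1 shows that rates computed from ball masses can be wrong under covariate shift when $\beta>1$.

The second uses convexity. Optimized weights appear in [SY78, Don94, AL16, AK18], and our estimator is this classical one applied at each point. For integrated loss, linear estimators are optimal up to a constant over hyperrectangles observed coordinatewise [DLM90], and over ellipsoids under arbitrary designs [PWX24]. A Hölder ball under an irregular design is neither. The theory of ellitopes [JN18] applies to its restriction to a finite set, but loses a logarithmic factor. Characterizations by local entropy [Ney23] require the loss to be measured on the design itself.

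Our proof borrows an idea from Whitney extension theory: a convex set of Taylor polynomials changes character at only boundedly many scales [Fef05, CFIK20]. We prove the version that we need.

**Organization**

Section 2 sets up the problem and introduces the quantity that governs the risk. Section 3 gives the estimator and the main results, and Section 4 evaluates the risk in examples. All proofs are in the appendix.

## 2 Problem set-up and Motivation

We observe $X_1,\dots,X_n\in\mathbb R^d$ and
$$Y_i=f(X_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,n .$$
Let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$ and $B(x,t)$ its closed ball. Put $m=\lceil\beta\rceil-1$ and $\gamma=\beta-m\in(0,1]$, and define
$$[f]=\max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^\gamma},\qquad 
\|f\|_\beta=\max\Big\{[f],\ \max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty\Big\}.$$

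**Assumption 1 (Hölder smoothness).** The function $f$ belongs to $\mathcal H=\{f\in C^m(\mathbb R^d):\|f\|_\beta\le1\}$, where $\beta$ is known.

**Assumption 2 (Gaussian noise).** The $\varepsilon_i$ are independent standard Gaussians, independent of the design. The levels $\sigma_i>0$ are known.

Both assumptions hold throughout. Any other known radius reduces to radius one by rescaling the responses. We consider two kinds of design and attach a finite measure $\mu$ to each.

- *Fixed design.* The $X_i$ and $\sigma_i$ are arbitrary, and $\mu=\sum_i\sigma_i^{-2}\delta_{X_i}$.
- *Random design.* The $X_i$ are i.i.d. from a source $P$, all $\sigma_i$ equal $\sigma$, and $\mu=nP/\sigma^2$.

Write $\|f\|_\mu^2=\int f^2d\mu$. In both cases the Kullback–Leibler divergence between the laws of the data under $f$ and $f'$ is $\|f-f'\|_\mu^2/2$. For a target distribution $Q$, let
$$\operatorname{Risk}_Q(\widehat f)=\sup_{f\in\mathcal H}\mathbb E\int(\widehat f-f)^2\,dQ,\qquad \mathcal R=\inf_{\widehat f}\operatorname{Risk}_Q(\widehat f).$$
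We write $\mathcal R(Q)$ for a fixed design and $\mathcal R_n(P,Q)$ for a random one. The infimum includes estimators tailored to $P$ and $Q$. Unless stated otherwise, positive constants $c,C$ depend only on $(\beta,d)$.

### 2.1 Background and early insights

The functions in
$$\mathcal K=\{f\in\mathcal H:\|f\|_\mu\le1\}$$
cannot be reliably distinguished from zero. Their *envelope* is
$$\omega_\mu(x)=\sup_{f\in\mathcal K}f(x).$$
This is the modulus of continuity of [Don94] for evaluation at $x$. The following form of the classical duality says that some weights have error at most $\omega_\mu(x)$.

**Proposition 1.** *For every finite Borel measure $\mu$ and every $x$,*
$$\min_{u\in L_2(\mu)}\Big\{\sup_{f\in\mathcal H}\Big(f(x)-\int uf\,d\mu\Big)^2+\|u\|_\mu^2\Big\}\le\omega_\mu(x)^2 .$$

The proof is in Section S.1. For a fixed design, Proposition 1 gives $\mathcal R(Q)\le\int\omega_\mu^2\,dQ$. Convexity alone cannot give the converse. For an $L_2$-Sobolev ball of order $\beta>d/2$ under a regular design, the pointwise risk is of order $n^{-(2\beta-d)/(2\beta)}$, which is polynomially larger than the integrated risk.

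It is natural to try to compute $\omega_\mu(x)$ from a bump around $x$, but this fails for $\beta>1$. Take $d=1$, $\sigma=1$, $s>0$ and
$$Q=\delta_0,\qquad P=t^s\delta_0+(1-t^s)\delta_t,\qquad t=n^{-1/(2+s)} .$$
Then $P(B(0,r))\ge r^s$ for all $r\le1$, which suggests the rate $n^{-2\beta/(2\beta+s)}$. However, $\mathcal K$ contains a function equal to $c(t-x)$ on $[0,t]$. Hence $\omega_\mu(0)^2\ge c^2n^{-2/(2+s)}$, however large $\beta$ is. For $\beta>1$ this function cannot be localized at scale $t$, since its slope is of constant order. In higher dimensions, such functions can vanish along curved or singular surfaces near which the design concentrates.

## 3 Algorithm and Theoretical guarantees

We call the following estimator the bias–variance smoother (BVS). It uses neither $P$ nor $Q$.

> **Algorithm 1: BVS**
>
> **Input:** data $(X_i,Y_i,\sigma_i)_{i\le n}$, smoothness $\beta$, query point $x$.
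>
> 1. For $w\in\mathbb R^n$, let $\mathbb B_x(w)=\sup_{f\in\mathcal H}|f(x)-\sum_iw_if(X_i)|$ and $\mathbb V(w)=\sum_i\sigma_i^2w_i^2$.
> 2. Compute $\widehat w=\arg\min_w\{\mathbb B_x(w)^2+\mathbb V(w)\}$.
>
> **Output:** $\widehat f_{\rm BVS}(x)=\sum_i\widehat w_iY_i$.

**Remark 1 (Computation).** Introduce variables $F_\alpha(y)$ for $|\alpha|\le m$ and $y\in\{x,X_1,\dots,X_n\}$, subject to
$$|F_\alpha(y)|\le1,\qquad \Big|F_\alpha(y)-\sum_{|\alpha+\nu|\le m}F_{\alpha+\nu}(y')\frac{(y-y')^\nu}{\nu!}\Big|\le\|y-y'\|^{\beta-|\alpha|}.$$
The derivatives of any $f\in c\mathcal H$ satisfy these inequalities. Conversely, by Whitney's extension theorem [Ste70, Ch. VI], every solution consists of the derivatives of some $f\in C\mathcal H$. So $\mathbb B_x(w)$ is within a constant factor of the value of a linear program. Substituting its dual turns Step 2 into a convex quadratic program of size $O(n^2)$, and changes the risk bounds only by a constant factor.

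### 3.1 Fixed design

Our central result is deterministic. It says that the envelope is reached everywhere by a family of functions that can be added together with arbitrary signs.

**Theorem 1.** *For every finite Borel measure $\mu$ on $\mathbb R^d$ there is a countable family $(g_k)$, with only finitely many members nonzero at each point, such that*

1. *$\sum_k\xi_kg_k\in\mathcal H$ for all signs $\xi_k\in\{-1,1\}$;*
2. *$\|g_k\|_\mu\le1/2$ for all $k$;*
3. *$\max_k|g_k(x)|\ge c\,\omega_\mu(x)$ for all $x\in\mathbb R^d$.*

The proof is in Section S.2. The Taylor polynomials of members of $\mathcal K$ at a point form a convex body. As we zoom in on the point, each principal axis of the rescaled body grows geometrically, so it spends boundedly many scales near any fixed length. We place localized members of $\mathcal K$ only at those scales. A recursion over scales then shows that they capture a constant fraction of the envelope.

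Taking independent random signs in Theorem 1 gives the prior we need.

**Theorem 2.** *For every fixed design there is a prior on $\mathcal H$ under which every estimator satisfies*
$$\mathbb P\big(|\widehat f(x)-f(x)|\ge c\,\omega_\mu(x)\big)\ge1/4\qquad\text{for all }x. \tag{1}$$
*Moreover, for every target $Q$,*
$$c\int\omega_\mu^2\,dQ\ \le\ \mathcal R(Q)\ \le\ \operatorname{Risk}_Q(\widehat f_{\rm BVS})\ \le\ \int\omega_\mu^2\,dQ .$$

See Section S.3 for the proof. With $Q=\delta_x$, the theorem identifies $\omega_\mu(x)^2$ as the pointwise minimax risk. The integrated minimax risk is therefore comparable to the integral of the pointwise ones. Neither nonlinearity nor knowledge of $Q$ gains more than a constant factor. The constant produced by our proof is large, and we have not optimized it.

**Remark 2.** The error of BVS at $x$ is Gaussian with second moment at most $\omega_\mu(x)^2$. Together with (1), this shows that for each $0<p<\infty$ the minimax risk for the loss $\int|\widehat f-f|^pdQ$ is of order $\int\omega_\mu^p\,dQ$, and that BVS attains it.

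### 3.2 Covariate shift

For a random design the same formula holds with the population measure $\mu=nP/\sigma^2$.

**Theorem 3.** *For all $P$, $Q$, $n$ and $\sigma$,*
$$c\int\omega_\mu^2\,dQ\ \le\ \mathcal R_n(P,Q)\ \le\ (1+\sigma^{-2})\int\omega_\mu^2\,dQ .$$

The proof is also in Section S.3. The bounds match whenever $\sigma$ is bounded away from zero. The estimator behind the upper bound uses $P$, whereas BVS sees only the sample. The next two results decide whether this matters.

**Theorem 4.** *Suppose that $\beta\le1$ or $\beta>(d-1)/2$. Then for all $P$, $Q$, $n$ and $\sigma$,*
$$\operatorname{Risk}_Q(\widehat f_{\rm BVS})\le C(1+\sigma^{-2})\,\mathcal R_n(P,Q).$$

**Theorem 5.** *Suppose that $1<\beta<(d-1)/2$, and fix $\sigma>0$. There is $\epsilon=\epsilon(\beta,d)>0$ such that, for all large $n$, some target $Q$ has the following property. For every estimator $\widehat f$ there is a source $P$ under which*
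$$\operatorname{Risk}_Q(\widehat f)\ge n^{\epsilon}\,\mathcal R_n(P,Q).$$

Sections S.4 and S.5 contain the proofs. Theorem 4 covers every $\beta$ when $d\le3$. Theorem 5 shows that in high dimension, knowing the distribution of the source covariates can improve the risk polynomially.

The threshold has a geometric explanation. For $\beta>1$, a function can hide from the data by vanishing on a hypersurface through the sample. A $\beta$-smooth hypersurface can be bent by about $n^{-\beta/(d-1)}$ at each of $n$ well-spread points. This freedom matters when it exceeds the noise floor $n^{-1/2}$.

## 4 Worked Examples

In two cases the risk reduces to ball masses. Define the local bandwidth
$$h_\mu(x)=\sup\{t\in[0,1]:t^{2\beta}\mu(B(x,t))\le1\}.$$

**Corollary 1.** *If $\beta\le1$, or if $Q=P$, then*
$$c\int h_\mu^{2\beta}\,dQ\le\mathcal R_n(P,Q)\le C(1+\sigma^{-2})\int h_\mu^{2\beta}\,dQ .$$

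The proof is in Section S.6. The first case gives an explicit answer for each pair in the smoothness range of [PMW22]. The second extends Stone's theorem to every design distribution at every smoothness. By the example in Section 2.1, the formula can fail when $\beta>1$ and $Q\ne P$.

**Heavy tails.** Let $\sigma=1$, and let $P=Q$ have density $p(x)\asymp(1+\|x\|)^{-d-s}$ with $s>0$. Then $h_\mu(x)\asymp\min\{1,(np(x))^{-1/(2\beta+d)}\}$. Integrating, with constants that also depend on $p$, gives
$$\mathcal R_n(P,P)\asymp\begin{cases}n^{-2\beta/(2\beta+d)},&s>2\beta,\\ n^{-2\beta/(2\beta+d)}\log n,&s=2\beta,\\ n^{-s/(s+d)},&s<2\beta.\end{cases}$$
The transition at $s=2\beta$ agrees with the moment condition of [KKW09].

# Appendix

## S.1 Proof of Proposition 1

Give the pairs $(f,g)$, with $\|f\|_\beta<\infty$ and $g\in L_2(\mu)$, the norm $\max\{\|f\|_\beta,\|g\|_\mu\}$. On the subspace of pairs $(f,f)$, evaluation at $x$ has norm $\omega_\mu(x)$. By the Hahn–Banach theorem it extends to a functional
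$$(f,g)\mapsto\lambda(f)+\int ug\,d\mu,\qquad \|\lambda\|+\|u\|_\mu=\omega_\mu(x).$$
Since $f(x)-\int uf\,d\mu=\lambda(f)$, the objective at $u$ equals $\|\lambda\|^2+\|u\|_\mu^2\le\omega_\mu(x)^2$.

The objective is continuous and strongly convex, so it has a unique minimizer $u_x$. By strong convexity and the equicontinuity of $\mathcal H$, the map $x\mapsto u_x$ is continuous into $L_2(\mu)$. We use a jointly measurable version of it below. ∎

## S.2 Proof of Theorem 1

**Taylor estimates.** Let $D=\binom{m+d}{d}$. Write $|\cdot|$ for the Euclidean norm on $\mathbb R^D$ and $\mathcal B$ for its unit ball. For $0<\delta\le1$, define the rescaled jet
$$J_{x,\delta}f=\big(\delta^{|\alpha|-\beta}\partial^\alpha f(x)/\alpha!\big)_{|\alpha|\le m}\in\mathbb R^D,\qquad J_x^jf=J_{x,2^{-j}}f .$$
This is the coefficient vector of the Taylor polynomial $q$ at $0$ of the function $F(v)=\delta^{-\beta}f(x+\delta v)$, and $[F]=[f]$. Its norm does not decrease as $\delta$ decreases. Also $J_x^{j+1}f=\Lambda J_x^jf$, where $\Lambda=\operatorname{diag}(2^{\beta-|\alpha|})$ has diagonal entries in $[2^\gamma,2^\beta]$.

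Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1/2)$ and is supported in $B(0,1)$. Put $\chi_{x,\delta}=\chi((\cdot-x)/\delta)$. For some $C_0=C_0(\beta,d)\ge1$,
$$\sup_{\|v\|\le1}|F(v)-q(v)|\le C_0[f], \tag{E.1}$$
$$|J_{y,\delta}f-UJ_{x,\delta}f|\le C_0[f]\quad\text{if }\|x-y\|\le2\delta, \tag{E.2}$$
$$\|\chi_{x,\delta}f\|_\beta\le C_0\big(|J_{x,\delta}f|+[f]\big). \tag{E.3}$$
Here $U$ is the matrix that re-expands a polynomial around $(y-x)/\delta$, and its operator norm is at most $C_0$. The first two bounds are Taylor's theorem for $F$ and its derivatives. For the third, the Leibniz rule bounds $\|\chi F\|_\beta$ by the right side. Undoing the rescaling preserves $[\cdot]$ and multiplies derivatives of order $|\alpha|$ by $\delta^{\beta-|\alpha|}\le1$.

**Step 1: principal axes.** The set $J_x^0\mathcal K\subset\mathbb R^D$ is convex and symmetric. It is compact by the Arzelà–Ascoli theorem and Fatou's lemma. It has nonempty interior because $\mu$ is finite, so that $\mathcal K$ contains a positive multiple of every smooth compactly supported function. By John's theorem there is an invertible matrix $T_x$ such that $T_{x,j}=\Lambda^jT_x$ satisfies
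$$T_{x,j}\mathcal B\subset J_x^j\mathcal K\subset\sqrt D\,T_{x,j}\mathcal B\qquad(j\ge0). \tag{E.4}$$
Let $s_1(x,j)\ge\dots\ge s_D(x,j)>0$ be the singular values of $T_{x,j}$. Since $|\Lambda v|\ge2^\gamma|v|$,
$$s_\ell(x,j+1)\ge2^\gamma s_\ell(x,j). \tag{E.5}$$
With $C_1=C_0\sqrt D$, we also have
$$s_\ell(y,j)\le C_1\big(s_\ell(x,j)+1\big)\qquad\text{if }\|x-y\|\le2^{1-j}. \tag{E.6}$$
To see this, recall that the $\ell$-th singular value of $T$ is the least $r$ such that $T\mathcal B\subset W+r\mathcal B$ for some subspace $W$ of dimension less than $\ell$. Take an optimal $W$ for $T_{x,j}$. By (E.2) and (E.4),
$$T_{y,j}\mathcal B\subset\sqrt D\,UT_{x,j}\mathcal B+C_0\mathcal B\subset UW+C_0\big(\sqrt D\,s_\ell(x,j)+1\big)\mathcal B,$$
which gives (E.6).

**Step 2: the family.** Define, in this order,
$$\kappa=2^\beta\sqrt D,\quad S=\frac{2D}{1-2^{-\gamma}},\quad R=2\kappa Se^{3\kappa S},\quad\tau=2C_1R,\quad M=C_0(\tau R+1).$$
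The quantity
$$\eta_j(x)=\max_\ell\ \min\Big\{\frac{s_\ell(x,j)}\tau,\frac\tau{s_\ell(x,j)}\Big\}\in(0,1]$$
measures how close some axis is to length $\tau$. Fix $\ell$ and $t\in(0,1]$. By (E.5), the values of the inner minimum that are at most $t$ are dominated by two geometric series with first term $t$ and ratio $2^{-\gamma}$. Summing over $\ell$,
$$\sum_{j:\ \eta_j(x)\le t}\eta_j(x)\le St. \tag{E.7}$$

For $j\ge0$ and $z\in2^{-j}\mathbb Z^d$, call $(z,j)$ *active* if $\eta_j(x)>1/R$ for some $x\in B(z,2^{-j-1})$. For each active pair, choose a maximal set
$$\mathcal N_{z,j}\subset\{g\in\mathcal K:|J_z^jg|\le M\}$$
whose jets $J_z^jg$ are pairwise more than $1$ apart. A volume comparison gives $|\mathcal N_{z,j}|\le(2M+1)^D$. Let $\mathcal G$ be the countable family of functions $\chi_{z,2^{-j}}\,g$, indexed by active $(z,j)$ and $g\in\mathcal N_{z,j}$. By (E.3) and $0\le\chi\le1$, each $\varphi\in\mathcal G$ satisfies
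$$\|\varphi\|_\beta\le C_0(M+1),\qquad\|\varphi\|_\mu\le1. \tag{E.8}$$

**Step 3: bounded overlap.** Suppose $y\in B(z,2^{-j})$ with $(z,j)$ active. Then some $x$ within distance $2^{1-j}$ of $y$ has $s_\ell(x,j)\in[2C_1,\tau R]$ for some $\ell$. Applying (E.6) in both directions,
$$1\le s_\ell(y,j)\le C_1(\tau R+1).$$
For given $y$ and $\ell$, (E.5) allows at most $1+\gamma^{-1}\log_2(C_1(\tau R+1))$ such values of $j$. Each $j$ allows at most $3^d$ centers $z$. Hence every point lies in the supports of at most $N=N(\beta,d)$ members of $\mathcal G$.

**Step 4: the family reaches the envelope.** Fix $x$. Abbreviate $\omega=\omega_\mu(x)$ and $\eta_j=\eta_j(x)$, and set
$$G=\sup_{\varphi\in\mathcal G\cup\{0\}}|\varphi(x)|,\qquad a_j=\sup\{f(x):f\in\mathcal K,\ |J_x^jf|\le\kappa\tau\}.$$
Every $f\in\mathcal K$ has $|J_x^0f|\le\sqrt D$, so $a_0=\omega$. Also $0\le a_j\le\kappa\tau2^{-j\beta}$. We claim that
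$$a_j\le(1+3\kappa\eta_j)\,a_{j+1}+\kappa\eta_j\big(G+\omega\,\mathbb I[\eta_j\le1/R]\big). \tag{E.9}$$

Let $f$ be feasible for $a_j$, and write $T=T_{x,j}$ and $\eta=\eta_j$. By (E.4), $J_x^jf=Tu$ with $|u|\le\sqrt D$. Split $u=u'+u''$, where $u'$ is the projection onto the right singular vectors of $T$ with singular values above $\tau$. Those singular values are at least $\tau/\eta$, and $Tu'$ is orthogonal to $Tu''$. Therefore
$$|Tu'|\le\kappa\tau,\qquad|u'|\le\kappa\eta,\qquad|Tu''|\le\tau\sqrt D .$$
By (E.4), some $\psi\in\mathcal K$ has $J_x^j\psi=Tu'/(\kappa\eta)$, and then $|J_x^j\psi|\le\tau/\eta$. The function $f-\kappa\eta\psi$ lies in $(1+\kappa\eta)\mathcal K$. Its jet at level $j+1$ is $\Lambda Tu''$, which has norm at most $\kappa\tau$. Thus
$$f(x)\le(1+\kappa\eta)a_{j+1}+\kappa\eta\,\psi(x). \tag{E.10}$$
If $\eta\le1/R$, the bound $\psi(x)\le\omega$ gives (E.9).

If $\eta>1/R$, choose $z\in2^{-j}\mathbb Z^d$ with $\|x-z\|\le2^{-j-1}$. Then $(z,j)$ is active, and $|J_z^j\psi|\le M$ by (E.2). By maximality, some $g\in\mathcal N_{z,j}$ has $|J_z^j(\psi-g)|\le1$. Now $(\psi-g)/2\in\mathcal K$, and (E.2) gives
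$$|J_x^{j+1}(\psi-g)/2|\le2^\beta\cdot2C_0\le\kappa\tau .$$
So $\psi(x)\le g(x)+2a_{j+1}$. Since $\chi_{z,2^{-j}}(x)=1$, we have $g(x)\le G$. Substituting in (E.10) proves (E.9).

Iterate (E.9), using $a_j\to0$ and (E.7) with $t=1$ and $t=1/R$. This yields
$$\omega\le e^{3\kappa S}\kappa S\,(G+\omega/R)=\frac{RG}2+\frac\omega2 .$$
Hence $G\ge\omega/R$.

**Step 5: normalization.** Let the $g_k$ be the members of $\mathcal G$ divided by $2NC_0(M+1)$. Properties 2 and 3 follow from (E.8) and Step 4. By Step 3, at most $2N$ of the supports meet any given pair of points. So every finite signed sum lies in $\mathcal H$. The full sum is a pointwise limit of finite ones, and $\mathcal H$ is closed under pointwise limits by the Arzelà–Ascoli theorem. This proves property 1. ∎

## S.3 Proof of Theorems 2 and 3

**Lower bounds.** We use Assouad's argument, which is the same for both kinds of design. Let $f=\sum_k\xi_kg_k$, with independent uniform signs and the family from Theorem 1. Fix $x$, choose $k$ with $|g_k(x)|\ge c\,\omega_\mu(x)$, and condition on all signs except $\xi_k$.

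The two remaining functions $f_\pm$ differ by $2g_k$. The divergence between their data laws is $\|2g_k\|_\mu^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two events $\{|\widehat f(x)-f_\pm(x)|<|g_k(x)|\}$ are disjoint, so their probabilities under the respective laws sum to at most $3/2$. This proves (1).

It follows that the Bayes risk at $x$ is at least $c^2\omega_\mu(x)^2/4$. Integrating against $Q$ gives both lower bounds.

**Upper bound for a fixed design.** Take $u_x$ from Section S.1 and set $w_i=u_x(X_i)/\sigma_i^2$. Then $\sum_iw_if(X_i)=\int u_xf\,d\mu$ and $\mathbb V(w)=\|u_x\|_\mu^2$. The weights $\widehat w$ do at least as well. So for all $f\in\mathcal H$,
$$\mathbb E(\widehat f_{\rm BVS}(x)-f(x))^2\le\mathbb B_x(\widehat w)^2+\mathbb V(\widehat w)\le\omega_\mu(x)^2. \tag{E.11}$$
Integrating proves Theorem 2.

**Upper bound for a random design.** Let $\widehat f(x)=\sigma^{-2}\sum_iu_x(X_i)Y_i$. Its mean is $\int u_xf\,d\mu$. Since $|f|\le1$, its variance is at most
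$$n\sigma^{-4}(1+\sigma^2)\int u_x^2\,dP=(1+\sigma^{-2})\|u_x\|_\mu^2 .$$
By Proposition 1, its mean squared error is at most $(1+\sigma^{-2})\omega_\mu(x)^2$. Integrating proves Theorem 3. ∎

## S.4 Proof of Theorem 4

Let $\widehat\mu=\sigma^{-2}\sum_i\delta_{X_i}$. By Theorem 3, and by (E.11) applied conditionally on the design, it suffices to prove
$$\mathbb E\,\omega_{\widehat\mu}(x)^2\le C(1+\sigma^{-2})\,\omega_\mu(x)^2\qquad\text{for all }x. \tag{E.12}$$
We will localize each function to a cube on which its Taylor polynomial dominates the remainder. On such a cube the function is small only near a set of dimension about $d-1$.

Let $I_0=[-1,1]^d$. For a polynomial $q$, let $|q|$ be the norm of its coefficient vector.

**Lemma 1.** *Under the hypothesis of Theorem 4, there are $a\in(0,2\beta)$, an integer $b\ge2$ and $\zeta>0$ with the following property. Split $I_0$ into $b^d$ congruent closed cubes. For every nonzero polynomial $q$ of degree at most $m$, the set $\{v:|q(v)|\le\zeta|q|\}$ meets at most $b^a$ of them.*

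*Proof.* If $\beta\le1$, then $q$ is constant and the set is empty for $\zeta=1/2$.

Otherwise fix $a\in(d-1,2\beta)$. By [Won93], the Euclidean $r$-neighborhood of the zero set of a nonzero polynomial of degree at most $m$ has volume at most $Cr$ in $I_0$, for $r\le\sqrt d$. So the zero set meets at most $Cb^{d-1}$ cubes. Fix $b$ so large that this is at most $b^a$.

Suppose that no $\zeta$ works. Then there are polynomials $q_i$ with $|q_i|=1$, and a fixed collection of more than $b^a$ cubes, on each of which $\min_v|q_i(v)|\to0$. A limit point of $(q_i)$ is nonzero and has a zero in each of these cubes. This is a contradiction. ∎

Fix $A>\sqrt D$ with $\zeta(A/C_0-1)\ge9C_0$, and let
$$\mathcal F=\{F\in C^m(\mathbb R^d):[F]\le1,\ A\le|J_{0,1}F|\le2^\beta A\}.$$
By (E.1), all $F\in\mathcal F$ satisfy $|F|\le K$ on $I_0$, for some $K=K(\beta,d)$.

**Lemma 2.** *There is $\theta\in(0,2)$ such that, for each $t\in(0,K]$, some family $\mathcal E_t$ of Borel subsets of $I_0$ with $\log|\mathcal E_t|\le Ct^{-\theta}$ has the following property. For every $F\in\mathcal F$ there is $E\in\mathcal E_t$ with*
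$$I_0\cap\{|F|>t\}\subset E\subset\{|F|>t/2\}.$$

*Proof.* Subdivide $I_0$ repeatedly into $b^d$ cubes, so that cubes of depth $i$ have radius $b^{-i}$. Call the root *low*. Call a cube $I$ of depth $i\ge1$ *low* if $\min_I|F|\le8C_0b^{-(i-1)\beta}$. The parent of a low cube is low.

Consider a cube $B(y,b^{-i})$ of depth $i$, and let $q$ have coefficient vector $J_{y,b^{-i}}F$. By (E.2),
$$|q|\ge|J_{y,1}F|\ge A/C_0-1 .$$
By (E.1), each low child contains a point $y+b^{-i}v$ with $|q(v)|\le9C_0\le\zeta|q|$. Lemma 1 therefore allows at most $b^a$ low children. So the low cubes of depth at most $i$ form a tree with at most $n_i=(i+1)b^{ai}$ nodes.

Let $i\ge0$ be least with $8C_0b^{-i\beta}\le t$. Then $b^i\le Ct^{-1/\beta}$, and $|F|>t$ on every depth-$i$ cube that is not low.

On a low cube $I$ of depth $i$, (E.1) shows that $F$ is within $t/8$ of a polynomial of degree at most $m$ that is bounded by $2K$ on $I$. Round it to an element $p_I$ of a fixed uniform $t/8$-net of such polynomials, of size at most $(1+32K/t)^D$. Then $|F-p_I|\le t/4$ on $I$.

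Let $E$ be the union of the depth-$i$ cubes that are not low and of the sets $\{v\in I:|p_I(v)|>3t/4\}$ over the low ones. This set has the required inclusions. It is determined by the tree, which takes $b^d$ bits per node, and by the polynomials $p_I$. Hence
$$\log|\mathcal E_t|\le Cn_i\log(1+32K/t)\le Ct^{-\theta}$$
for any fixed $\theta\in(a/\beta,2)$. ∎

**Lemma 3.** *Let $V_1,\dots,V_n$ be i.i.d. with any law $P'$ on $\mathbb R^d$. There is a random variable $Z\ge0$ with $\mathbb EZ\le C$ such that*
$$n\int_{I_0}F^2\,dP'\le48\sum_iF(V_i)^2+Z\qquad\text{for all }F\in\mathcal F .$$

*Proof.* Let $t_k=K2^{-k}$ for $k\ge1$. Given $F$, let $E_k\in\mathcal E_{t_k}$ be as in Lemma 2. Summing geometric series gives, on $I_0$,
$$F^2/4\le\sum_kt_k^2\,\mathbb I_{E_k}\le6F^2 .$$
Let $\#E$ be the number of $V_i$ in $E$. Since $1-e^{-1}>1/2$, we have $\mathbb E\exp(nP'(E)/2-\#E)\le1$. By Jensen's inequality,
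$$W_k=\max_{E\in\mathcal E_{t_k}}\big(nP'(E)/2-\#E\big)_+\quad\text{satisfies}\quad\mathbb EW_k\le\log(1+|\mathcal E_{t_k}|)\le Ct_k^{-\theta}.$$
It follows that
$$n\int_{I_0}F^2dP'\le8\sum_kt_k^2(\#E_k+W_k)\le48\sum_iF(V_i)^2+8\sum_kt_k^2W_k .$$
Take $Z$ to be the last term. Its mean is bounded because $\theta<2$. ∎

We now prove (E.12). Fix $x$. For each $j\geq1$, apply Lemma 3 to $V_i=2^j(X_i-x)$ and call the resulting variable $Z_j$. Put $Z_*=\sum_j4^{-j\beta}Z_j$, so that $\mathbb EZ_*\le C$.

Take $f\in\mathcal H$ with $\|f\|_{\widehat\mu}\le1$ and $f(x)>0$. Since $|J_x^0f|<A$ and $|J_x^jf|\to\infty$, there is a least $j\ge1$ with $|J_x^jf|\ge A$. For this $j$, the function $F(v)=2^{j\beta}f(x+2^{-j}v)$ belongs to $\mathcal F$.

Let $\tilde f=\chi_{x,2^{-j}}f$. By (E.3) and Lemma 3,
$$\|\tilde f\|_\beta\le C_0(2^\beta A+1),\qquad\|\tilde f\|_\mu^2\le\frac n{\sigma^2}\int_{B(x,2^{-j})}f^2dP\le48+\frac{Z_*}{\sigma^2}.$$
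As $\tilde f(x)=f(x)$, the definition of the envelope gives $f(x)^2\le(C+Z_*/\sigma^2)\,\omega_\mu(x)^2$. Taking the supremum over $f$ and then the expectation proves (E.12). ∎

## S.5 Proof of Theorem 5

As in [RTLV09], we randomize the design over many cells, so that only cells sampled more than once carry information. Constants in this section may also depend on $\sigma$.

**Construction.** Let $k=d-1>2\beta$, and write points as $(y,z)\in\mathbb R^k\times\mathbb R$. Since $k>2\beta$, we can fix $a$ with
$$\frac2{2\beta+k}<a<\frac1{2\beta}.$$
Set
$$\delta=n^{-a},\qquad\rho=\delta^\beta,\qquad L=\lceil(n\rho)^{2/k}\rceil,\qquad\Delta=L\delta .$$
By the choice of $a$, both $\Delta$ and $1/(n\rho^2)$ tend to zero polynomially in $n$. For large $n$ we have $L\ge2$, $\Delta\le1/2$ and $\rho\le\delta/6$, the last because $\beta>1$. Let $Q$ be the point mass at $x_0=(0,\Delta)$.

The *sites* are the $L^k\ge n^2\rho^2$ points of $\{0,\delta,\dots,(L-1)\delta\}^k$. Give the sites independent labels $s_y\in\{0,1,-1\}$, with probabilities $1/2,1/4,1/4$. A draw from the source $P_s$ picks a uniform site $y$. It then takes $z$ uniform on $\{\pm\rho\}$ if $s_y=0$, and $z=s_y\rho$ otherwise.

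For an independent uniform sign $\xi$, let
$$f_{s,\xi}=\xi\vartheta\Big(z\,\chi-2\rho\sum_ys_y\,\chi_{(y,0),\delta/3}\Big),$$
where $z$ denotes the last coordinate function. The bumps have disjoint supports and $\rho=\delta^\beta$. So $f_{s,\xi}\in\mathcal H$ for a small enough constant $0<\vartheta\le\sigma/2$.

On the support of $P_s$, this function equals $\xi\vartheta z$ at sites with $s_y=0$, and $-\xi\vartheta z$ at all other sites. At the target it equals $\xi\vartheta\Delta$.

**The sample does not reveal $\xi$.** Average over the labels and compare the data laws for $\xi=\pm1$. The sampled sites have the same law in both cases. Given them, data from different sites are independent.

At a site sampled once, $z$ is uniform on $\{\pm\rho\}$. Given $z$, the response is an equal mixture of $\mathcal N(\vartheta z,\sigma^2)$ and $\mathcal N(-\vartheta z,\sigma^2)$, whatever $\xi$ is. A site sampled $r\ge2$ times contributes at most $2r\vartheta^2\rho^2/\sigma^2$ to the divergence, by joint convexity.

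The expected number of observations that share a site is at most $n^2/L^k\le\rho^{-2}$. So the total divergence is at most $2\vartheta^2/\sigma^2\le1/2$. As in Section S.3, every estimator errs by at least $\vartheta\Delta$ at $x_0$ with probability at least $1/4$.

Call $s$ *good* if at least a quarter of the sites have label $0$. By Hoeffding's inequality, this fails with probability at most $e^{-L^k/8}\le1/8$ for large $n$. Hence for every estimator there is a good $s$ such that, under $P_s$,
$$\operatorname{Risk}_Q(\widehat f)\ge\vartheta^2\Delta^2/8. \tag{E.13}$$

**A good source has small minimax risk.** Let $s$ be good, let $\mu=nP_s/\sigma^2$, and take $f\in\mathcal K$. Put $\beta'=\min\{\beta,2\}>1$. The first derivatives of $f$ are bounded by $1$ and are $(\beta'-1)$-Hölder with constant $C$.

Since $\int f^2dP_s\le\sigma^2/n$, some site with label $0$ has $f(y,\rho)^2+f(y,-\rho)^2\le8\sigma^2/n$. The mean value theorem and the Hölder continuity of $\partial_zf$ give
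$$\sup_{B(0,\Delta)}|\partial_zf|\le C\Big(\frac1{\rho\sqrt n}+\Delta^{\beta'-1}\Big).$$

Next we bound $f(0,0)$. Every site has an atom of mass at least $1/(2L^k)$ within distance $\rho$ of $(y,0)$. So the root mean square of $f(y,0)$ over the sites is at most $C(n^{-1/2}+\rho)$. On the sites, $f(\cdot,0)$ is within $C\Delta^{\beta'}$ of an affine function. Under the uniform law on sites, the coordinates are independent with variance at least $\Delta^2/16$. Thus an affine function is bounded on the sites by $C$ times its root mean square. It follows that
$$|f(0,0)|\le C(n^{-1/2}+\rho+\Delta^{\beta'}).$$

Combine the last two displays and use $\rho\le\Delta^{\beta'}\le\Delta$. Theorem 3 then gives
$$\mathcal R_n(P_s,Q)\le C\omega_\mu(x_0)^2\le C\Delta^2\Big(\frac1{n\rho^2}+\Delta^{2(\beta'-1)}\Big).$$
The last factor tends to zero polynomially in $n$, with an exponent that depends only on $(\beta,d)$. Comparing with (E.13) proves the theorem. ∎

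## S.6 Proof of Corollary 1

Write $h=h_\mu$ and $\omega=\omega_\mu$. The function $h$ is $1$-Lipschitz. It is bounded away from zero because $\mu$ is finite. By right continuity of ball masses,
$$h(x)^{2\beta}\mu(B(x,h(x)))\ge1\qquad\text{if }h(x)<1. \tag{E.14}$$
For $0<t<h(x)$, the bump $ct^\beta\chi_{x,t}$ belongs to $\mathcal K$. So $\omega\ge ch^\beta$, and Theorem 3 gives the lower bound.

Suppose $\beta\le1$. If $h(x)<1$, then by (E.14) every $f\in\mathcal K$ has $|f|\le h(x)^\beta$ somewhere in $B(x,h(x))$. Hence $\omega(x)\le2h(x)^\beta$. The same bound is trivial if $h(x)=1$. This settles the first case.

For $Q=P$, it remains to show that $\int\omega^2d\mu\le C\int h^{2\beta}d\mu$.

**One cell.** Let $E$ be a bounded Borel set, let $z\in\mathbb R^d$, and put $V=\int_E\|x-z\|^{2\beta}d\mu$. Take an orthonormal basis of the polynomials of degree at most $m$ in $L_2(\mu|_E)$, and let $\Phi$ be the sum of their squares. Then $\int_E\Phi\,d\mu\le D$. On the support of $\mu|_E$, every such polynomial satisfies $q(x)^2\le\Phi(x)\int_Eq^2d\mu$.

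Apply this to the Taylor polynomial at $z$ of $f\in\mathcal K$, whose remainder is at most $C\|x-z\|^\beta$. On the support of $\mu|_E$ we get
$$\omega(x)\le C\|x-z\|^\beta+\Phi(x)^{1/2}(1+CV^{1/2}).$$
Therefore
$$\int_E\omega^2d\mu\le C(1+V). \tag{E.15}$$

**Choice of cells.** We use the radius argument for facility location from [BCIS05]. Go through the dyadic ranges of $h$ on $\{h<1\}$ from smallest to largest. In each range, add a maximal set of centers $z$ that keeps all the cubes $B(z,2h(z))$ disjoint. Every $x$ with $h(x)<1$ then lies within $6h(x)$ of a center.

To count the centers, start at a center $z$. While the current point $z'$ has a point in $B(z',h(z'))$ where $h<h(z')/2$, move to that point. This process stops, because $h$ is bounded below. The final cube $B(z',h(z'))$ lies in $B(z,2h(z))$, and $h\ge h(z')/2$ on it. By (E.14),
$$\int_{B(z,2h(z))}h^{2\beta}d\mu\ge4^{-\beta}.$$
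So there are at most $4^\beta\int h^{2\beta}d\mu$ centers.

Partition $\{h<1\}$ by nearest center and sum (E.15) over the cells. On $\{h=1\}$, use $\omega\le1$. This gives $\int\omega^2d\mu\le C\int h^{2\beta}d\mu$, and Theorem 3 completes the proof. ∎
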